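# The Cost of Copying the Cone in Dual Consensus ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual consensus ADMM handles a conic coupling constraint by giving every agent its own copy of the cone. We ask what these copies cost when the objectives are smooth and strongly convex. We prove that both variants of the method have a linear rate that is uniform in the right-hand side if and only if the cone is polyhedral, whereas a single copy gives such a rate for every cone. For amenable cones, a dimension count identifies the optimal slacks at which linear convergence can fail. The worst-case error is of exact order $1/k$ for the second-order cone and $k^{-\nu/(2\nu-2)}$ for the $\nu$-norm cone with $\nu\ge2$, and it is $o(k^{-1/2})$ for every cone. Finally, we give a leaderless variant that converges for all positive parameters, at a linear rate independent of the cone.

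## 1 Introduction

Banjac, Rey, Goulart and Lygeros [1] solve conic resource allocation problems by running consensus ADMM on the dual. To write the dual as a sum over $N$ agents, they replace the indicator function of the polar cone by $N$ copies of itself. They prove that the two resulting methods converge, but give no rate.

The copies leave the dual problem unchanged. Each copy has a multiplier, however, so the agents must also decide how to split the slack of the coupling constraint among themselves. The objective gives them no reason to prefer one splitting to another. We show that this auxiliary task can determine the convergence rate, even on problems that a centralized method solves at a linear rate.

### Problem description

The agents $\mathcal N=\{1,\dots,N\}$ are the nodes of a graph $\mathcal G$ and solve

$$
\text{minimize}\quad \sum_i f_i(x_i)\qquad\text{subject to}\quad \sum_i (A_ix_i-b_i)\in\mathcal K. \tag{P}
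$$

Except in Proposition 4(i), we work in the following favorable setting.

**Assumption 1.**

1. Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is strongly convex and has a Lipschitz gradient.
2. The matrix $[A_1\ \cdots\ A_N]$ has full row rank $m$.
3. $\mathcal K\subseteq\mathbb R^m$ is a nonempty closed convex cone.
4. $\mathcal G$ is connected and undirected, and $N\ge2$.

The dual problem is to minimize $\sum_i\varphi_i$ over the polar cone $\mathcal K^\circ$, where
$$\varphi_i(y)=f_i^*(-A_i^Ty)+\langle b_i,y\rangle .$$
Its objective is smooth and strongly convex. Centralized projected gradient descent therefore converges at a linear rate independent of $\mathcal K$ and of $b=(b_i)_i$.

Let $x^\star$ and $y^\star$ be the unique primal and dual solutions. We call
$$w^\star=\sum_i(A_ix_i^\star-b_i)=-\sum_i\nabla\varphi_i(y^\star)$$
the *optimal slack*. The pair $(y^\star,w^\star)$ depends continuously on $\sum_i b_i$. Every orthogonal pair in $\mathcal K^\circ\times\mathcal K$ occurs for some value of this sum.

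### Related work

The methods of [1] build on consensus ADMM [3] and extend the method of [2], which treats $\mathcal K=\{0\}$. Without constraints, consensus ADMM converges linearly on smooth strongly convex problems [4]. Yuan and Xiao [7] obtain a linear rate for a related method under a calmness condition that covers polyhedral constraints. They also give a sublinear example whose costs have a non-Lipschitz gradient. The sufficiency of polyhedrality below follows this standard error-bound route. Our contribution to that equivalence is the converse.

For a nonsmooth term shared by all agents, the authors of [5, 6] design linearly convergent proximal gradient methods, which require smoothness and step-size bounds. Their negative result [6] concerns *different* nonsmooth terms and lets the dimension grow with the accuracy. Our lower bounds concern identical constraints in a fixed dimension, and they apply to every nonpolyhedral cone.

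For conic programs, Ding, Lu and Yang [8] prove local linear convergence of ADMM under strict complementarity and a quadratic facial condition. Kang and Yang [9] construct regions in which splitting methods stall for long but finite periods. Our slow trajectories stay slow forever. Wang, Lourenço and Pong [10] show that Lipschitz error bounds for all exposing vectors force a cone to be polyhedral, which is a geometric relative of Proposition 1. A failed error bound does not itself supply a slow trajectory, and constructing one is our main step. We do this with an indefinite Lyapunov function, an idea due to Chetaev [18].

We also use the ADMM inequalities of [14] and the error bounds for norm cones studied in [15], and reprove the forms we need. Our last-iterate estimate is in the spirit of Davis and Yin [13], but places no restriction on the parameters.

### Notation

Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$. A variable without an agent index is the stack of its $N$ local versions, and $y^\star$ also denotes the stack of $N$ copies of $y^\star$. Projection is denoted by $\Pi$, and $\Delta a^k=a^k-a^{k-1}$. The Laplacian and signless Laplacian are
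$$(Ly)_i=\sum_{j\in\mathcal N_i}(y_i-y_j),\qquad (Qy)_i=\sum_{j\in\mathcal N_i}(y_i+y_j).$$
Both are positive semidefinite, and $L+Q$ is positive definite. The range of $L$ is $Z=\{q:\sum_iq_i=0\}$.

For $w\in\mathcal K$, let $F_w$ be the face containing $w$ in its relative interior, and let $N_{\mathcal K}(w)=\mathcal K^\circ\cap w^\perp$ be the normal cone. A cone is *amenable* [11] if each face $F$ has a constant $\kappa$ such that $\operatorname{dist}(u,F)\le\kappa\operatorname{dist}(u,\mathcal K)$ on $\operatorname{span}F$. Polyhedral, second-order and semidefinite cones are amenable, as are all hyperbolicity cones [11, 12].

## 2 Convergence rates of dual consensus ADMM

Both methods of [1] begin an iteration with $p^{k+1}=p^k+\rho Ly^k$, where $\rho>0$. The *aggregate variant* continues with

$$
\begin{aligned}
r_i^{k+1}&=\rho(Qy^k)_i-b_i-p_i^{k+1},\\
(x_i^{k+1},t_i^{k+1})&=\operatorname*{argmin}_{x_i,\ t_i\in\mathcal K}\Big\{f_i(x_i)+\tfrac1{4\rho d_i}\|A_ix_i+r_i^{k+1}-t_i\|^2\Big\},\\
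y_i^{k+1}&=\tfrac1{2\rho d_i}\Pi_{\mathcal K^\circ}(A_ix_i^{k+1}+r_i^{k+1}).
\end{aligned}
$$

The *decomposed variant* has a second parameter $\sigma>0$ and continues with

$$
\begin{aligned}
s_i^{k+1}&=s_i^k+\sigma(y_i^k-z_i^k),\\
r_i^{k+1}&=\sigma z_i^k+\rho(Qy^k)_i-b_i-p_i^{k+1}-s_i^{k+1},\\
x_i^{k+1}&=\operatorname*{argmin}_{x_i}\Big\{f_i(x_i)+\tfrac1{2(\sigma+2\rho d_i)}\|A_ix_i+r_i^{k+1}\|^2\Big\},\\
y_i^{k+1}&=\tfrac1{\sigma+2\rho d_i}(A_ix_i^{k+1}+r_i^{k+1}),\\
z_i^{k+1}&=\Pi_{\mathcal K^\circ}(y_i^{k+1}+s_i^{k+1}/\sigma).
\end{aligned}
$$

We put $z^k=y^k$ in the aggregate variant and $t^k=s^{k+1}$ in the decomposed variant. In both, $t_i^k$ is agent $i$'s share of the slack.

The *initial values* are $y^0$ and $p^0\in Z$, together with $z^0,s^0$ in the decomposed variant. Allowing $p^0\ne0$ is the same as taking $p^0=0$, as in [1], and replacing $b_i$ by $b_i+p_i^0$. This replacement does not change (P).

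The error and the convergence factor of a run are
$$e_k=\|y^k-y^\star\|+\|z^k-y^\star\|,\qquad \theta=\limsup_{k\to\infty}e_k^{1/k}.$$
Convergence is linear if $\theta<1$ and sublinear if $\theta=1$.

We call $f_i$, $A_i$, $\mathcal G$ and the algorithm parameters the *fixed data*. Propositions 1–3 hold for **both variants and every choice of fixed data**.

### 2.1 Linear convergence

The following two propositions are proved in Appendix C.

**Proposition 1.**

(i) If $\mathcal K$ is polyhedral, there is $\bar\theta<1$ such that $\theta\le\bar\theta$ for all $b$ and all initial values.

(ii) If $\mathcal K$ is not polyhedral, then for every $\bar\theta<1$ there are $b$ and a nonempty open set of initial values for which $\theta>\bar\theta$. If $\mathcal K$ is also semialgebraic, they can be chosen so that $\theta=1$.

(iii) Suppose one agent uses $\mathcal K$ in its updates and all others use $\{0\}$. Then $\theta\le\bar\theta$ for all $\mathcal K$, all $b$ and all initial values, where $\bar\theta<1$ depends only on the fixed data.

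Part (iii) shows that the loss in (ii) is caused by the copies. To locate it, define the *defect*
$$\delta(w)=m-\dim F_w-\dim N_{\mathcal K}(w)\ \ge 0.$$
It counts the directions that are tangent to $\mathcal K$ at $w$ in both senses and orthogonal to $F_w$.

**Proposition 2.** Let $w\in\mathcal K$.

(i) If $\delta(w)>0$ and $(y^\star,w^\star)=(0,w)$, then $\theta=1$ on a nonempty open set of initial values.

(ii) If $\delta(w)=0$ and $\mathcal K$ is amenable, then $\theta<1$ for every run with $w^\star=w$.

Thus, for an amenable cone, all runs with optimal slack $w$ converge linearly if and only if $\delta(w)=0$. Nonzero boundary points of the second-order cone in $\mathbb R^m$ have defect $m-2$. Matrices of rank $r$ in the $n\times n$ semidefinite cone have defect $r(n-r)$.

### 2.2 Sublinear convergence

For $m\ge3$ and $2\le\nu<\infty$, let
$$\mathcal K_\nu=\{(t',t_m)\in\mathbb R^{m-1}\times\mathbb R:\ \|t'\|_\nu\le t_m\}.$$
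The next result is proved in Appendix D.

**Proposition 3.**

(i) For every cone and every run, $e_k=o(k^{-1/2})$ and $\|Ly^k\|=o(1/k)$.

(ii) If $\mathcal K=\mathcal K_\nu$, every run satisfies $e_k=O(k^{-\nu/(2\nu-2)})$.

(iii) Let $\mathcal K=\mathcal K_\nu$, $w^\star=\lambda_w(1,0,\dots,0,1)$ and $y^\star=\lambda_y(1,0,\dots,0,-1)$, with $\lambda_w>0$ and $\lambda_y\ge0$. On a nonempty open set of initial values:

- if $\lambda_y=0$, then $e_k=\Theta(k^{-\nu/(2\nu-2)})$;
- if $\lambda_y>0$ and $\nu>2$, then $\theta=1$;
- if $\lambda_y>0$ and $\nu=2$, then $\theta\ge1-C\lambda_y/\lambda_w$, where $C$ depends only on the fixed data.

Letting $\nu\to\infty$ shows that the exponent $1/2$ in (i) cannot be increased. The last two cases of (iii) are strictly complementary. For $\nu=2$, the last case applies by rotation to every pair with $y^\star\ne0\ne w^\star$. Hence, for the second-order cone, the factor can be arbitrarily close to one on an *open set of right-hand sides*.

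**Remark 1.** For $k\ge1$ we have $\nabla f_i(x_i^k)=-A_i^Ty_i^k$, so $\|x^k-x^\star\|=O(e_k)$. The reverse bound holds if $y^\star=0$ and every $A_i$ has full row rank. Indeed, $\|z^k\|\le\|y^k\|$ for $k\ge2$, because $\Pi_{\mathcal K^\circ}$ is nonexpansive and vanishes on $\mathcal K$. In this case the lower bounds also apply to the allocations.

### 2.3 Balanced variant

Proposition 1(iii) requires the agents to elect a leader. We can avoid this by penalizing differences between their shares with $\frac\alpha2\langle t,Lt\rangle$. The penalty is exact, since it vanishes at the equal splitting $t_i=w^\star/N$. The method below treats the shares by an extrapolated projection step, as in [17]. Like the method of [5], it drives the multipliers of the copies to agreement.

**Algorithm 1 (balanced dual consensus ADMM).** Choose $\rho,\sigma,\alpha>0$, any $y^0,t^0$, and $p^0\in Z$. At each iteration, agent $i$ exchanges $(y_i^k,t_i^k)$ with its neighbors and computes

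$$
\begin{aligned}
p_i^{k+1}&=p_i^k+\rho(Ly^k)_i,\\
r_i^{k+1}&=\sigma y_i^k+\rho(Qy^k)_i-b_i-p_i^{k+1}-t_i^k,\\
x_i^{k+1}&\in\operatorname*{argmin}_{x_i}\Big\{f_i(x_i)+\tfrac1{2(\sigma+2\rho d_i)}\|A_ix_i+r_i^{k+1}\|^2\Big\},\\
y_i^{k+1}&=\tfrac1{\sigma+2\rho d_i}(A_ix_i^{k+1}+r_i^{k+1}),\\
t_i^{k+1}&=\Pi_{\mathcal K}\left(\frac{t_i^k+\sigma(2y_i^{k+1}-y_i^k)+\alpha\sigma(Qt^k)_i}{1+2\alpha\sigma d_i}\right).
\end{aligned}
$$

An iteration uses the same subproblem as the decomposed variant and one projection. Messages are twice as long. Appendix E proves the following.

**Proposition 4.**

(i) Replace items 1 and 2 of Assumption 1 by the following: the $f_i$ are closed, proper and convex, the Lagrangian of (P) has a saddle point, and the $x$-subproblems have minimizers. Then all $y_i^k$ converge to the same dual solution, and every limit point of $x^k$ solves (P).

(ii) Under Assumption 1, $y^k\to y^\star$ and $t_i^k\to w^\star/N$ linearly, with a factor bounded by some $\bar\theta<1$ that depends only on the fixed data.

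## 3 Example

Two agents joined by an edge solve
$$\text{minimize}\quad\tfrac12\|x_1\|^2+\tfrac12\|x_2\|^2\qquad\text{subject to}\quad x_1+x_2+(2,0,2)\in\mathcal K_2\subset\mathbb R^3.$$
The solution is $x^\star=0$, with $y^\star=0$ and $w^\star=(2,0,2)$. Distribute the right-hand side as $b_1=-(1,\eta,1)$ and $b_2=-(1,-\eta,1)$, and start the aggregate variant from $y^0=p^0=0$.

For $\eta=0$, the first iterate is optimal. For small $\eta\ne0$, this is exactly the starting point constructed in Lemma B.2. Proposition 3 and Remark 1 then give $\|x^k\|=\Theta(1/k)$, for any fixed $\rho$. Removing the cone from one agent, or using Algorithm 1, restores linear convergence.

The reason is geometric. The two shares $(\sqrt{1-\eta^2},\pm\eta,1)$ belong to the cone, and their sum is within $O(\eta^2)$ of $w^\star$. Every exact splitting of $w^\star$ lies on the ray through $w^\star$, so each share still has to move by at least $|\eta|$.

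## 4 Conclusion

Copying the cone preserves a uniform linear rate exactly when the cone is polyhedral. The obstruction is the splitting of the slack, and one additional exchanged vector removes it for every cone. Our lower bounds hold on open sets of initial values, and we do not classify the remaining initial values. We also leave open the case $\delta(w)=0$ of Proposition 2 for nonamenable cones.

## Appendix A. A common recursion

We write $a\lesssim b$ for $a\le Cb$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the fixed data, and not on $\mathcal K$, $b$ or the run. Constants in $O(\cdot)$ may depend on the run.

Let $\Phi(y)=\sum_i\varphi_i(y_i)$. Each $f_i^*$ is smooth and strongly convex. Hence $\nabla\Phi$ is Lipschitz and, for some $\mu>0$,
$$\Phi(y')\ge\Phi(y)+\langle\nabla\Phi(y),y'-y\rangle+\tfrac\mu2\sum_i\|A_i^T(y_i'-y_i)\|^2. \tag{1}$$
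Connectivity and the rank condition give
$$\sum_i\|A_i^Ty_i\|^2+\langle y,Ly\rangle\ge c\|y\|^2. \tag{2}$$

Let $\mathbf K=\mathcal K^N$. Everything in this appendix also holds for $\mathbf K=\mathcal K\times\{0\}^{N-1}$, which is the setting of Proposition 1(iii). Put $\gamma=0$ and $\sigma=1$ for the aggregate variant, and $\gamma=1$ for the decomposed variant.

Set $q^k=p^{k+1}$ and $g^k=\nabla\Phi(y^k)$. For $k\ge1$, optimality of the $x$-step gives $g_i^k=b_i-A_ix_i^k$. Substitution and the Moreau decomposition yield

$$
\begin{gathered}
g^k+t^k+q^k+u^k=0,\qquad u^k:=\rho Q\Delta y^k+\gamma\sigma\Delta z^k,\\
\Delta q^k=\rho Ly^k,\qquad \sigma(y^k-z^k)=\gamma\Delta t^k.
\end{gathered} \tag{3}
$$

Call $\xi=(y,z,t,q)$ a *state* if $q\in Z$, $t\in\mathbf K$, $z\in\mathbf K^\circ$, $\langle t,z\rangle=0$, and $z=y$ when $\gamma=0$. Every $\xi^k$ with $k\ge1$ is a state. After discarding one iteration, we may assume that $\xi^0$ is a state too.

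Conversely, any state can serve as $\xi^0$: take $p^0=q-\rho Ly$ and, if $\gamma=1$, $s^0=t-\sigma(y-z)$. When $\gamma=0$, the value $t^0$ plays no role. Any two states satisfy
$$\langle t-t',z-z'\rangle=-\langle t,z'\rangle-\langle t',z\rangle\ge0. \tag{4}$$

Define
$$\mathcal T(w)=\Big\{t\in\mathbf K:\sum_it_i=w\Big\},\qquad 
\Xi=\big\{(y^\star,y^\star,t^\star,-\nabla\Phi(y^\star)-t^\star):t^\star\in\mathcal T(w^\star)\big\}.$$
The elements of $\Xi$ are states, because the nonpositive numbers $\langle t_i^\star,y^\star\rangle$ sum to zero. They are stationary under (3). We use the seminorm
$$\|\xi\|_M^2=\rho\langle y,Qy\rangle+\rho^{-1}\langle q,L^\dagger q\rangle+\gamma\sigma^{-1}\|t+\sigma z\|^2$$
and the quantities
$$R_k=\|\Delta\xi^k\|_M,\qquad h_k=e_k+R_k,\qquad D_k=\inf_{\xi^\star\in\Xi}\|\xi^k-\xi^\star\|_M.$$
From (3) and (4),
$$\|Ly^k\|+\|u^k\|+\gamma\|\Delta t^k\|+\gamma\|\Delta z^k\|+\|y^k-z^k\|\lesssim R_k. \tag{5}$$

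**Lemma A.1.** For $k\ge1$ and $\xi^\star\in\Xi$, the following hold.

(a) $\|\xi^k-\xi^\star\|_M^2+ch_k^2+2\langle t^{k-\gamma}-t^\star,z^{k-\gamma}-y^\star\rangle\le\|\xi^{k-1}-\xi^\star\|_M^2$. In particular, $D_k^2+ch_k^2\le D_{k-1}^2$.

(b) $R_{k+1}^2+c\|\Delta y^{k+1}\|^2\le R_k^2$.

(c) $\|t^k-t^\star+q^k-q^\star\|+\|\sum_it_i^k-w^\star\|\lesssim h_k$. Consequently,
$$\|\xi^k-\xi^\star\|_M\lesssim h_k+\|t^k-t^\star\|,\qquad \|t^k-t^\star\|\lesssim h_k+\|\xi^k-\xi^\star\|_M.$$

(d) $h_k\to0$, $D_k\to0$, and $t^k$ converges to a point of $\mathcal T(w^\star)$. Moreover, $\limsup D_k^{1/k}\le\theta$.

*Proof.* Take two runs for the same problem and mark their differences by a tilde. Pair the difference of the first equations in (3) with $\tilde y^k$. Since $\tilde q^k\in Z$,
$$\langle\tilde q^k,\tilde y^k\rangle=\rho^{-1}\langle\tilde q^k,L^\dagger\Delta\tilde q^k\rangle.$$
If $\gamma=0$, then $\langle\tilde t^k,\tilde y^k\rangle=\langle\tilde t^k,\tilde z^k\rangle$. If $\gamma=1$, put $\zeta=\tilde t+\sigma\tilde z$. Then $\sigma\tilde y^k=\Delta\zeta^k+\sigma\tilde z^{k-1}$ and $\tilde t^k+\sigma\Delta\tilde z^k=\Delta\zeta^k+\tilde t^{k-1}$, so
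$$\langle\tilde t^k+\sigma\Delta\tilde z^k,\tilde y^k\rangle=\sigma^{-1}\langle\zeta^k,\Delta\zeta^k\rangle+\langle\tilde t^{k-1},\tilde z^{k-1}\rangle.$$
In both cases we obtain
$$\|\tilde\xi^k\|_M^2+\|\Delta\tilde\xi^k\|_M^2+2\langle\tilde g^k,\tilde y^k\rangle+2\langle\tilde t^{k-\gamma},\tilde z^{k-\gamma}\rangle=\|\tilde\xi^{k-1}\|_M^2.$$
We have $\|\Delta\tilde\xi^k\|_M^2\ge\rho\langle\tilde y^k,L\tilde y^k\rangle$. Thus (1) and (2) give
$$\tfrac12\|\Delta\tilde\xi^k\|_M^2+2\langle\tilde g^k,\tilde y^k\rangle\ge c\|\tilde y^k\|^2.$$
Comparing with a stationary run and using (5) proves (a). Comparing a run with its own shift proves (b).

For (c), use $t^k-t^\star+q^k-q^\star=\nabla\Phi(y^\star)-g^k-u^k$, and then sum over the agents.

By (a) and (c), $h_k\to0$ and $t^k$ is bounded, with all its limit points in $\mathcal T(w^\star)$. Let $\xi^\infty\in\Xi$ correspond to one of them. Then $\|\xi^k-\xi^\infty\|_M\to0$ along a subsequence by (c), and along the whole sequence by (a). Another use of (c) shows that $t^k$ converges. Finally, $D_k\le\sum_{j>k}R_j$, and (3) gives $R_j\lesssim e_j+e_{j-1}$. This proves (d). ∎

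## Appendix B. Supporting results

In this appendix $\mathbf K=\mathcal K^N$.

**Lemma B.1.** For $w\in\mathcal K$ and $t$ in a bounded set,
$$\operatorname{dist}(t,\mathcal T(w))\le C\Big(\Big\|\sum_it_i-w\Big\|+\sum_i\operatorname{dist}(t_i,F_w)\Big),$$
where $C$ depends on $\mathcal K$, $w$ and the set.

*Proof.* Choose $\varrho>0$ so that $F_w$ contains the ball of radius $\varrho$ around $w/N$ in $\operatorname{span}F_w$. Put
$$\bar t_i=\Pi_{F_w}(t_i),\qquad v=\frac1N\Big(w-\sum_i\bar t_i\Big),\qquad \lambda=\frac{\|v\|}{\varrho+\|v\|}.$$
If $v=0$, then $\bar t\in\mathcal T(w)$. Otherwise the points
$$(1-\lambda)(\bar t_i+v)+\lambda\frac wN=(1-\lambda)\bar t_i+\lambda\Big(\frac wN+\varrho\frac v{\|v\|}\Big)$$
belong to $F_w$ and sum to $w$. They are within a constant multiple of $\|v\|$ of the $\bar t_i$. ∎

We now construct slow runs. Fix an orthogonal decomposition
$$\mathbb R^m=U_0\oplus U_1\oplus U_2,\qquad U_0=\operatorname{span}F_{w^\star},\quad U_1\ne\{0\},$$
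with projections $P_j$ acting blockwise. Let $\xi^\circ\in\Xi$ be the state with equal shares $t_i^\circ=w^\star/N$. Summands of $w^\star$ in $\mathcal K$ lie in $F_{w^\star}$, so Lemma A.1 and (5) give, for $k\ge1$ and $j\in\{k-\gamma,k\}$,
$$\|(I-P_0)t^j\|\lesssim h_k+D_k,\qquad \|z^j-y^\star\|\lesssim h_k,\qquad h_k+\|t^j-t^\circ\|\lesssim\|\xi^0-\xi^\circ\|_M. \tag{6}$$

For $\tau\in Z$ put $J\tau=(0,0,\tau,-\tau)$, so that $\|\tau\|\lesssim\|J\tau\|_M$. The spaces $S_j=J(Z\cap U_j^N)$, $j=0,1$, are $M$-orthogonal, and the seminorm is a norm on their sum. Define:

- $a_k$, the seminorm of the $M$-orthogonal projection of $\xi^k-\xi^\circ$ onto $S_1$;
- $\beta_k$, the $M$-distance from $\xi^k-\xi^\circ$ to $S_0+S_1$;
- $W_k=a_k^2-\beta_k^2$.

Thus $W_k>0$ means that the error consists mainly of an imbalance of the shares along $U_1$.

**Lemma B.2.** For each $\kappa\ge1$ there are $\varepsilon_0,c,C>0$, depending only on $\kappa$ and the fixed data, with the following property. Suppose that every run starting from a state sufficiently $M$-close to $\xi^\circ$ satisfies
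$$\|P_2t^k\|\le\kappa(h_k+\varepsilon_kD_k),\qquad \|P_1z^{k-\gamma}\|\le\kappa\varepsilon_k(h_k+\varepsilon_kD_k) \tag{7}$$
for all $k\ge1$, with some $\varepsilon_k\in[0,\varepsilon_0]$. Then, on a nonempty open set of initial values and for all $k\ge2$,
$$W_k>0,\qquad D_k^2=W_k+2\beta_k^2,\qquad W_k-W_{k-1}\ge c(h_k^2+\beta_k^2)-C\varepsilon_k^2W_k. \tag{8}$$
On this set, $\theta\ge1-C\limsup\varepsilon_k^2$.

*Proof.* Constants in this proof may depend on $\kappa$. Consider a run starting from a state close to $\xi^\circ$. By Lemma A.1(a), it stays close. Write the projection of $\xi^k-\xi^\circ$ onto $S_0$ as $J\tau$. Then $\tau$ is small, and $w^\star/N\in\operatorname{ri}F_{w^\star}$, so $\xi^\circ+J\tau\in\Xi$. Since also $\Xi\subseteq\xi^\circ+S_0$, we have
$$D_k^2=a_k^2+\beta_k^2=W_k+2\beta_k^2.$$

Put $H_k=h_k+\varepsilon_kD_k$. Let $\bar t$ be the mean of the $t_i^k$, and take $\tau_i=(P_0+P_1)(t_i^k-\bar t)$. Then
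$$t_i^k-t_i^\circ-\tau_i=P_2t_i^k+(P_0+P_1)(\bar t-w^\star/N).$$
Lemma A.1(c) and (7) give
$$\beta_k\le\|\xi^k-\xi^\circ-J\tau\|_M\lesssim h_k+\|t^k-t^\circ-\tau\|\lesssim H_k. \tag{9}$$

Next, for every $\tau\in Z$, equations (3) give
$$\langle J\tau,\Delta\xi^k\rangle_M=-\langle\tau,y^k\rangle+\gamma\langle\tau,y^k-z^{k-1}\rangle=-\langle\tau,z^{k-\gamma}\rangle.$$
Restricting $\tau$ to $U_1^N$ shows that
$$|a_k-a_{k-1}|\lesssim\|P_1z^{k-\gamma}\|\lesssim\varepsilon_kH_k.$$
Since $W_k=2a_k^2-D_k^2$ and $a_k\le D_k$, Lemma A.1(a) yields
$$W_k-W_{k-1}\ge ch_k^2-C\big(\varepsilon_kH_kD_k+\varepsilon_k^2H_k^2\big).$$
Use $h_k^2\ge\frac12H_k^2-\varepsilon_k^2D_k^2$ and Young's inequality. For small $\varepsilon_0$, the right side is at least $cH_k^2-C\varepsilon_k^2D_k^2$. Now substitute $D_k^2=W_k+2\beta_k^2$, use (9), and decrease $\varepsilon_0$ again. This gives the last inequality in (8) for all $k\ge1$. In particular,
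$$(1+C\varepsilon_k^2)W_k\ge W_{k-1}. \tag{10}$$
Once $W_k$ is positive, it therefore stays positive. In that case $D_k^2\ge W_k$, (10) and Lemma A.1(d) give the bound on $\theta$.

It remains to choose the start. Take a small nonzero $\tau\in Z\cap U_1^N$, which exists because $N\ge2$. Put $y^0=y^\star$ and $q^0=q^\circ-\tau$. If $\gamma=0$, put $z^0=y^\star$ and $t^0=t^\circ$. If $\gamma=1$, let $t^0+\sigma z^0$ be the Moreau decomposition of $t^\circ+\sigma y^\star+\tau$. In both cases $\xi^0$ is a state and $\|\xi^0-\xi^\circ-J\tau\|_M=0$. Hence $W_0>0$, and so $W_1>0$.

The state $\xi^1$ depends continuously on the initial values. For all nearby initial values it is still close to $\xi^\circ$ and has $W_1>0$. Apply the preceding argument to the run starting from $\xi^1$. ∎

Below, cones converge if their intersections with the unit ball converge in the Hausdorff distance.

**Lemma B.3.** Let $w_n\in\mathcal K$ satisfy $\operatorname{span}F_{w_n}\to V_0$ and $N_{\mathcal K}(w_n)\to\mathcal C$, with $\dim V_0+\dim\mathcal C<m$. For large $n$, each problem with $(y^\star,w^\star)=(0,w_n)$ has a nonempty open set of initial values on which $\theta\ge\theta_n$, where $\theta_n\to1$. If $w_n$ is constant, one can take $\theta_n=1$.

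*Proof.* The closed convex cone $\mathcal C$ is orthogonal to $V_0$. Put $V_2=\operatorname{span}\mathcal C$ and $V_1=(V_0+V_2)^\perp\ne\{0\}$. Choose $v\in V_2$ so that $\mathcal C$ contains the unit ball of $V_2$ centered at $-v$.

Choose orthogonal maps $O_n\to I$ with $O_nV_0=\operatorname{span}F_{w_n}$. For the $n$th problem, use $U_j=O_nV_j$. There are $\eta_n\to0$ such that
$$
\begin{aligned}
\|P_2u\|&\le\langle v,u\rangle+\eta_n\|u\| &&\text{for }u\in N_{\mathcal K}(w_n)^\circ,\\
\|P_1z\|&\le\eta_n\|z\| &&\text{for }z\in N_{\mathcal K}(w_n).
\end{aligned} \tag{11}
$$
For the first inequality, every $v'-v$ with $v'\in V_2$ and $\|v'\|\le1$ is within $o(1)$ of $N_{\mathcal K}(w_n)$, uniformly in $v'$. Pair it with $u$, maximize over $v'$, and use $O_n\to I$. The second inequality follows from $\mathcal C\perp V_1$. For a constant sequence, take $O_n=I$ and $\eta_n=0$.

Apply the first inequality to $(I-P_0)t_i^k\in\mathcal K+U_0\subseteq N_{\mathcal K}(w_n)^\circ$ and sum over $i$. With Lemma A.1(c) and (6), this gives
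$$\sum_i\|P_2t_i^k\|\le\Big\langle v,(I-P_0)\Big(\sum_it_i^k-w_n\Big)\Big\rangle+\eta_n\sum_i\|(I-P_0)t_i^k\|\lesssim(1+\|v\|)(h_k+\eta_nD_k).$$

For $t\in\mathcal K$, define
$$\psi(t)=\max\{\|P_1z\|:z\in N_{\mathcal K}(t),\ \|z\|\le1\}.$$
This function is upper semicontinuous because $N_{\mathcal K}$ has a closed graph. By (11), it is at most $\eta_n$ on $\operatorname{ri}F_{w_n}$, where the normal cone is constant. Set
$$\varepsilon_k=\max\Big\{\eta_n,\ \max_i\psi(t_i^{k-\gamma})\Big\}.$$
Since $y^\star=0$, (6) gives $\|P_1z^{k-\gamma}\|\lesssim\varepsilon_kh_k$. Thus (7) holds with $\kappa$ independent of $n$.

Take $n$ so large that $\eta_n<\varepsilon_0$. For a run starting close enough to $\xi^\circ$, all shares stay close to $w_n/N$ by (6), so $\varepsilon_k\le\varepsilon_0$. Their limits lie in $F_{w_n}$ and close to $w_n/N$, hence in $\operatorname{ri}F_{w_n}$. Therefore $\limsup\varepsilon_k\le\eta_n$, and Lemma B.2 gives $\theta\ge1-C\eta_n^2$. ∎

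**Lemma B.4.** For $n\ge1$ and $k\ge3n$, we have $e_k\lesssim D_n/\sqrt n$ and $R_k\lesssim D_n/n$.

*Proof.* Put $\hat y^k=y^k-y^\star$ and
$$B_k=\Phi(y^\star)-\Phi(y^k)+\langle g^k,\hat y^k\rangle-\langle t^k,y^\star\rangle.$$
Note that $0\le-\langle t^k,y^\star\rangle\le\langle t^k-t^\star,z^k-y^\star\rangle$ for any $t^\star\in\mathcal T(w^\star)$. Hence (1), (2), smoothness of $\Phi$ and Lemma A.1(a) give
$$B_k\ge c\|\hat y^k\|^2-CR_k^2,\qquad \sum_{j>n}(B_j+h_j^2)\lesssim D_n^2. \tag{12}$$
Choose $j\in(n,2n]$ with $B_j+h_j^2\lesssim D_n^2/n$.

For $l>j$, convexity of $\Phi$ and $\langle\Delta t^l,z^l\rangle\ge0$ imply
$$\Delta B_l\le\langle\Delta g^l,\hat y^l\rangle+\langle\Delta t^l,z^l-y^\star\rangle=-\Lambda_l-\langle\Delta u^l,\hat y^l\rangle,$$
where the equality uses (3) and
$$\Lambda_l=\rho\langle y^l,Ly^l\rangle+\gamma\sigma^{-1}\|\Delta t^l\|^2.$$
Summation by parts gives
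$$B_k+\langle u^k,\hat y^k\rangle+\sum_{l=j+1}^k\Lambda_l\le B_j+\langle u^j,\hat y^j\rangle+\sum_{l=j+1}^k\langle u^{l-1},\Delta y^l\rangle. \tag{13}$$

Again by (3),
$$
\begin{aligned}
R_{l+1}^2&=\rho\langle\Delta y^{l+1},Q\Delta y^{l+1}\rangle+\rho\langle y^{l+1},Ly^{l+1}\rangle+\gamma\sigma^{-1}\|\Delta t^l+\sigma\Delta y^{l+1}\|^2\\
&\lesssim\Lambda_l+\|\Delta y^{l+1}\|^2.
\end{aligned}
$$
Lemma A.1(b) shows that $R_l$ is nonincreasing and that $\sum_{l>j}\|\Delta y^l\|^2\lesssim R_j^2$. Setting $\bar R^2=\sum_{l=j}^kR_l^2$, we conclude that
$$\bar R^2\lesssim R_j^2+\sum_{l=j+1}^k\Lambda_l.$$
By (5) and Cauchy–Schwarz, the last sum in (13) is at most $C\bar RR_j$. Also $|\langle u^k,\hat y^k\rangle|\lesssim R_j\|\hat y^k\|$. Thus (12), (13) and Young's inequality yield
$$\|\hat y^k\|^2+\bar R^2\lesssim B_j+h_j^2\lesssim D_n^2/n.$$
Finally, $nR_k^2\le\bar R^2$ and $e_k\lesssim\|\hat y^k\|+R_k$. ∎

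## Appendix C. Proofs of Propositions 1 and 2

Suppose that a run satisfies
$$\operatorname{dist}(t^k,\mathcal T(w^\star))\le\kappa\Big\|\sum_it_i^k-w^\star\Big\|\qquad(k\ge1). \tag{14}$$
Lemma A.1(c) then gives $D_k\lesssim(1+\kappa)h_k$. By Lemma A.1(a),
$$\Big(1+\frac c{(1+\kappa)^2}\Big)D_k^2\le D_{k-1}^2,\qquad e_k\lesssim D_{k-1}.$$
So $\theta$ is bounded by a number less than one that depends only on $\kappa$ and the fixed data.

**Proposition 1(i) and (iii).** Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a multiple of the constraint violation, with a constant independent of the right-hand side. For polyhedral $\mathcal K$, it gives (14) with $\kappa$ independent of $w^\star$. With one copy of the cone, $\mathcal T(w^\star)=\{(w^\star,0,\dots,0)\}$, and (14) holds with $\kappa=1$.

**Proposition 2(i).** Apply Lemma B.3 to the constant sequence $w_n=w$.

**Proposition 2(ii).** Let $P_0$ project onto $\operatorname{span}F_w$. Since $\delta(w)=0$, the orthogonal complement of this space is spanned by $N_{\mathcal K}(w)$. Choose $v$ in the complement so that $N_{\mathcal K}(w)$ contains its unit ball centered at $-v$. Then $\langle v,w\rangle=0$ and $\|(I-P_0)t\|\le\langle v,t\rangle$ for all $t\in\mathcal K$.

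Amenability gives $\operatorname{dist}(P_0t,F_w)\le\kappa'\|(I-P_0)t\|$ for $t\in\mathcal K$ and some $\kappa'$. Therefore
$$\sum_i\operatorname{dist}(t_i^k,F_w)\le(1+\kappa')\Big\langle v,\sum_it_i^k-w\Big\rangle.$$
The sequence $t^k$ is bounded, so Lemma B.1 gives (14).

**Proposition 1(ii).** Let $V=\mathcal K\cap(-\mathcal K)$. The pointed cone $\mathcal K\cap V^\perp$ is not polyhedral, so its set $E$ of unit extreme vectors is infinite. For $w\in E$ we have $\operatorname{span}F_w=V+\mathbb Rw$.

By compactness and passage to subsequences, choose $w_n\in E$ converging to $\bar w$, with $w_n\ne\bar w$, such that
$$\frac{w_n-\bar w}{\|w_n-\bar w\|}\to u,\qquad \frac{\|w_{n+1}-\bar w\|}{\|w_n-\bar w\|}\to0,\qquad N_{\mathcal K}(w_n)\to\mathcal C.$$
The unit vector $u$ is orthogonal to $V_0=V+\mathbb R\bar w$.

Given $z\in\mathcal C$, take $z_n\in N_{\mathcal K}(w_n)$ with $z_n\to z$. Then
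$$\langle z_n,\bar w-w_n\rangle\le0,\qquad \langle z_n,w_{n-1}-w_n\rangle\le0.$$
Divide by $\|w_n-\bar w\|$ and $\|w_{n-1}-\bar w\|$, respectively, and take limits. This gives $\langle z,-u\rangle\le0$ and $\langle z,u\rangle\le0$. So $u$ is orthogonal to both $V_0$ and $\mathcal C$, which are orthogonal to each other. Hence $\dim V_0+\dim\mathcal C<m$, and Lemma B.3 applies.

If $\mathcal K$ is semialgebraic, then so is $E$. Being infinite, $E$ contains a $C^1$ arc with nonzero velocity $u$ at an interior point $w$ of the arc. This velocity is orthogonal to $V+\mathbb Rw$. It is also orthogonal to every $z\in N_{\mathcal K}(w)$, since $\langle z,\cdot\rangle$ attains its maximum over the arc at $w$. Thus $\delta(w)>0$, and Proposition 2(i) applies. ∎

## Appendix D. Proof of Proposition 3

Constants here may also depend on $\nu$.

**Part (i).** Use Lemma B.4 with $n=\lfloor k/3\rfloor$, together with $D_n\to0$ and (5).

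**Part (ii).** We first show that
$$\operatorname{dist}(t_i^k,F_{w^\star})=O(h_k^{1/\nu}). \tag{15}$$
This is trivial if $w^\star$ is an interior point. If $w^\star=0$, it follows by summing the last coordinates of the shares and using Lemma A.1(c).

Otherwise, $w^\star$ is a positive multiple of $(\bar u,1)$ with $\|\bar u\|_\nu=1$. Choose $v$ of dual norm one with $\langle v,\bar u\rangle=1$. The linear function $\ell(t)=t_m-\langle v,t'\rangle$ is nonnegative on $\mathcal K_\nu$ and vanishes at $w^\star$. Hence $\ell(t_i^k)\lesssim h_k$.

For nonzero $t\in\mathcal K_\nu$, put $G=\ell(t)/t_m\in[0,2]$. Clarkson's inequality for $\nu\ge2$ gives
$$\Big\|\frac{t'/t_m-\bar u}2\Big\|_\nu^\nu\le1-\Big\|\frac{t'/t_m+\bar u}2\Big\|_\nu^\nu\le1-(1-G/2)^\nu\le\frac{\nu G}2.$$
Thus $\|t'-t_m\bar u\|_\nu^\nu\le2^{\nu-1}\nu\,t_m^{\nu-1}\ell(t)$, which proves (15).

Lemmas B.1 and A.1(c) now give
$$D_k^\nu=O(h_k). \tag{16}$$
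So $D_k^2+c'D_k^{2\nu}\le D_{k-1}^2$ for some $c'>0$ depending on the run. While $D_k>0$, the quantity $D_k^{2-2\nu}$ therefore increases by at least a positive constant at each step. Hence $D_k=O(k^{-1/(2\nu-2)})$, and Lemma B.4 yields
$$e_k=O\big(k^{-\frac12-\frac1{2\nu-2}}\big),\qquad R_k=O\big(k^{-1-\frac1{2\nu-2}}\big). \tag{17}$$
The first exponent equals $-\nu/(2\nu-2)$.

**Part (iii).** Take $U_0=\mathbb Rw^\star$ and $U_2=\mathbb R(1,0,\dots,0,-1)$, and let $U_1$ be the span of the coordinates $2,\dots,m-1$. On $\mathcal K_\nu$, the function $\|P_2t\|=(t_m-t_1)/\sqrt2$ is linear and vanishes at $w^\star$. So $\|P_2t^k\|\lesssim h_k$.

Near $w^\star/N$, every normal vector at $t$ is a nonnegative multiple of $(\nabla\|t'\|_\nu,-1)$, and $\|t'\|_\nu\ge\lambda_w/(2N)$. Differentiating the norm gives
$$\|P_1z\|\le\|z\|\Big(\frac{2N\|P_1t\|}{\lambda_w}\Big)^{\nu-1}\qquad\text{for }z\in N_{\mathcal K}(t).$$
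Put
$$\chi_k=\frac{h_k+D_k}{\lambda_w},\qquad \varepsilon_k^2=\chi_k^{2\nu-2}+\frac{\lambda_y}{\lambda_w}\chi_k^{\nu-2},$$
with $\chi_k^0=1$. For runs starting close to $\xi^\circ$, and provided $\varepsilon_k\le1$, (6) gives
$$\|P_1z^{k-\gamma}\|\lesssim(\lambda_y+h_k)\chi_k^{\nu-1}\le\varepsilon_kh_k+\varepsilon_k^2(h_k+D_k)\le2\varepsilon_k(h_k+\varepsilon_kD_k).$$
This is (7), with $\kappa$ independent of $\lambda_y$ and $\lambda_w$.

If $\lambda_y=0$ or $\nu>2$, then $\varepsilon_k$ is uniformly small for a close enough start and tends to zero. Lemma B.2 gives $\theta=1$. If $\nu=2$ and $\lambda_y/\lambda_w<\varepsilon_0^2$, the lemma gives $\theta\ge1-C\lambda_y/\lambda_w$. For larger ratios this bound is trivial once $C\ge\varepsilon_0^{-2}$.

Finally, let $\lambda_y=0$. By (8),
$$\varepsilon_k^2=O\big((h_k^2+\beta_k^2)^{\nu-1}+W_k^{\nu-1}\big).$$
Since $h_k,\beta_k,W_k\to0$ and $\nu\ge2$, the contribution of the first term to (8) is absorbed by $c(h_k^2+\beta_k^2)$ for large $k$. Hence
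$$W_{k-1}\le W_k+C'W_k^\nu$$
for some $C'$ and all large $k$. The inequality $(1+x)^{1-\nu}\ge1-(\nu-1)x$ now gives
$$W_k^{1-\nu}-W_{k-1}^{1-\nu}\le(\nu-1)C'.$$
Therefore $D_k^2\ge W_k\ge c'k^{-1/(\nu-1)}$ for some $c'>0$. By (16), $h_k$ is at least a positive multiple of $k^{-\nu/(2\nu-2)}$. By (17), $R_k$ is of smaller order. The same lower bound thus holds for $e_k=h_k-R_k$. ∎

## Appendix E. Proof of Proposition 4

Set $q^k=p^{k+1}$, $g_i^k=b_i-A_ix_i^k$ and $\omega^k=\sigma y^k-t^k$. Optimality of the $x$-step gives $-A_i^Ty_i^k\in\partial f_i(x_i^k)$, and hence $g^k\in\partial\Phi(y^k)$. For $k\ge1$, the updates imply $\Delta q^k=\rho Ly^k$ and

$$
\begin{aligned}
g^k+t^k+q^k+\rho Q\Delta y^k+\Delta\omega^k&=0,\\
v^k-y^k+\alpha Lt^k+\alpha Q\Delta t^k-\sigma^{-1}\Delta\omega^k&=0,
\end{aligned} \tag{18}
$$
where $v_i^k\in N_{\mathcal K}(t_i^k)$.

Call $\xi=(y,t,q)$ *stationary* if
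$$Ly=Lt=0,\qquad q\in Z,\qquad y_i\in N_{\mathcal K}(t_i),\qquad -t-q\in\partial\Phi(y).$$
A saddle point of (P) gives a stationary triple with $t_i=w^\star/N$. Conversely, summing the last inclusion over the agents shows that the common block of $y$ is a dual solution. In this appendix, redefine
$$\|\xi\|_M^2=\rho\langle y,Qy\rangle+\alpha\langle t,Qt\rangle+\sigma^{-1}\|\sigma y-t\|^2+\rho^{-1}\langle q,L^\dagger q\rangle,\qquad R_k=\|\Delta\xi^k\|_M.$$

Mark differences from a stationary triple by a tilde. Pair the two equations in (18), after subtracting their stationary versions, with $\tilde y^k$ and $\tilde t^k$, and add. The terms $\langle\tilde t^k,\tilde y^k\rangle$ cancel. Monotonicity of $N_{\mathcal K}$ gives
$$\|\tilde\xi^k\|_M^2+R_k^2+2\alpha\langle t^k,Lt^k\rangle+2\langle\tilde g^k,\tilde y^k\rangle\le\|\tilde\xi^{k-1}\|_M^2, \tag{19}$$
where $\langle\tilde g^k,\tilde y^k\rangle\ge0$.

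**Part (i).** By (19), $R_k$, $Ly^k$ and $Lt^k$ tend to zero. Since $L+Q$ is positive definite and $q^k\in Z$, the sequence $\xi^k$ is bounded. Equations (18) show that $g^k+t^k+q^k\to0$ and $v^k-y^k\to0$. The graphs of $\partial\Phi$ and $N_{\mathcal K}$ are closed, so every limit point $\bar\xi$ is stationary.

Applying (19) at $\bar\xi$ gives $\|\xi^k-\bar\xi\|_M\to0$. Together with $Ly^k,Lt^k\to0$, this implies $\xi^k\to\bar\xi$. Any limit point $\bar x$ of $x^k$ then satisfies
$$-A_i^T\bar y_1\in\partial f_i(\bar x_i),\qquad \sum_i(A_i\bar x_i-b_i)=N\bar t_1,\qquad \bar y_1\in N_{\mathcal K}(N\bar t_1).$$
These conditions imply that $\bar x$ solves (P).

**Part (ii).** Compare with the stationary triple having $y=y^\star$ and $t_i=w^\star/N$, and put
$$H_k=\|\tilde y^k\|+R_k+\|Lt^k\|.$$
Since $R_k^2\ge\rho\langle\tilde y^k,L\tilde y^k\rangle$, inequalities (1), (2) and (19) give
$$\|\tilde\xi^k\|_M^2+cH_k^2\le\|\tilde\xi^{k-1}\|_M^2.$$
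The first equation in (18) gives $\|\tilde t^k+\tilde q^k\|\lesssim H_k$. Summing over the agents gives $\|\sum_i\tilde t_i^k\|\lesssim H_k$. Since also $\|L\tilde t^k\|\le H_k$, connectivity yields $\|\tilde t^k\|\lesssim H_k$, and then $\|\tilde q^k\|\lesssim H_k$. Consequently,
$$(1+c)\|\tilde\xi^k\|_M^2\le\|\tilde\xi^{k-1}\|_M^2,\qquad \|\tilde y^k\|+\|\tilde t^k\|\lesssim\|\tilde\xi^{k-1}\|_M.$$
None of these constants depends on $\mathcal K$ or $b$. ∎
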